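\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Ex}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A sparse Fej\'er--Riesz theorem for almost every\\ harmonic support of fixed size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A nonnegative binary form of degree $2d$, or equivalently a nonnegative trigonometric polynomial of degree $d$, has a positive semidefinite Gram matrix of size $d+1$. We ask how much smaller the matrix can be when only a fixed number $k$ of nonconstant harmonics occur. For all but an $O_k(1/\log d)$ fraction of the $k$-element supports in $\{1,\dots,d\}$, we prove that one set of $(\log d)^{O_k(1)}$ integer frequencies, which may exceed $d$, carries an exact sum of squares decomposition of every nonnegative polynomial with that support. This gives semidefinite lifts of polylogarithmic size for almost all $SO(2)$-orbitopes of fixed dimension. Some supports must be excluded: for every $\varepsilon>0$ and all large $d$, there is a support of size bounded in terms of $\varepsilon$ for which every semidefinite lift of the nonnegative cone has size at least $d^{1-\varepsilon}$.
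\end{abstract}

\section{Introduction}

The Fej\'er--Riesz theorem turns nonnegativity on the circle into a semidefinite program whose size is the degree of the polynomial. It takes no account of how many harmonics are present. A polynomial with five harmonics of order about $d$ is specified by eleven coefficients and five integers, yet its Gram matrix has $d+1$ rows. In this work we show that exponentially fewer rows almost always suffice, and that for certain supports almost nothing can be saved.

Our starting point is a theorem of Harris \cite{harris}: if a sum of squares (SOS) binary form involves only the lowest few irreducible representations of $SO(2)$, then it has a positive semidefinite (psd) Gram matrix in a few irreducible representations of $SL(2)$, whatever its degree. Thus a small harmonic support forces a structured certificate. The proof divides out a power of $x_1^2+x_2^2$, so it uses the fact that the harmonics form an initial segment. For an arbitrary set of $k$ harmonics there is no such factor. We ask whether the certificate can still be confined to a small invariant subspace, and we measure this by the number of rows of the Gram matrix.

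Related questions have been studied on other domains. Fawzi, Saunderson and Parrilo \cite{fsp16} pose the problem for finite abelian groups. On $\Z_N$ they show that $3k\log(N/k)$ frequencies suffice for the initial segment $\{1,\dots,k\}$ when $k$ divides $N$, extending the logarithmic lifts of regular polygons \cite{btn,fsp17}. On the half line, Averkov and Scheiderer \cite{as} describe nonnegative polynomials with few monomials by $O(d)$ blocks of bounded size. They rely on Descartes' rule of signs, which has no counterpart on the circle. There, the general description is the Toeplitz one of size $d+1$ \cite{sss}, and we know of no earlier sublinear bound for typical supports. The hardness results of Plaisted \cite{plaisted} for sparse polynomials on the circle are the reason to keep $k$ fixed.

Lower bounds for arbitrary semidefinite lifts are known for polytopes of growing dimension \cite{lrs}, and these have recently become exponential \cite{kl,bi}. For linear lifts, Kwan, Sauermann and Zhao \cite{ksz} obtain a bound nearly linear in the number of vertices when the dimension grows slowly. In fixed dimension, Scheiderer \cite{scheiderer} showed that some cones of nonnegative polynomials have no semidefinite lift. Our cones have bounded dimension and always have a lift, so only the size is in question.

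Informally, our results say the following.
\begin{quote}
Fix the number of harmonics. For almost every choice of harmonics up to $d$, all nonnegative polynomials with that support have psd Gram matrices on a common set of polylogarithmically many frequencies. For certain choices of $k(\varepsilon)$ harmonics, no semidefinite description of any kind has size below $d^{1-\varepsilon}$.
\end{quote}
The first statement follows from Theorem~\ref{thm:main}, which bounds the size for every support in terms of its Zaremba index, a quantity from numerical integration. The same theorem gives a polylogarithmic answer to the problem of \cite{fsp16} for almost all supports of fixed size in a cyclic group of prime order. The second statement is Theorem~\ref{thm:lower}. Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:tools} develops three tools for building Gram matrices. The upper bounds are proved in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.

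\section{Preliminaries}\label{sec:prelim}

Let $\T=\R/\Z$ and $e(t)=e^{2\pi it}$. For a real number $t$, let $\|t\|$ be its distance to $\Z$. We constantly use the function
\begin{equation*}
D(t)=|1-e(t)|^2=2-2\cos 2\pi t,\qquad 16\|t\|^2\le D(t)\le 40\|t\|^2 .
\end{equation*}
Logarithms are to base $2$, and $d\ge4$. The letters $C$ and $c$ denote positive constants that may change from line to line. Until Section~\ref{sec:lower} they depend only on the number of harmonics.

\subsection{Harmonic support}

A binary form $p$ of degree $2d$ is determined by the trigonometric polynomial $f(\theta)=p(\cos\pi\theta,\sin\pi\theta)$. The harmonic component of $p$ of order $2a$ corresponds to the terms $\hat f(\pm a)e(\pm a\theta)$. For $S\subset\{1,\dots,d\}$, let $P_S$ be the cone of nonnegative trigonometric polynomials with frequencies in $\{0\}\cup S\cup -S$. These are the valid affine inequalities of the \emph{orbitope}
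\begin{equation*}
O_S=\operatorname{conv}\{(e(a\theta))_{a\in S}:\theta\in\T\}.
\end{equation*}

\subsection{Gram matrices and lifts}

For a finite nonempty set $T\subset\Z$, let $\Sigma(T)$ be the cone of functions
\begin{equation}\label{eqn:gram}
f(\theta)=\sum_{s,t\in T}Q_{st}\,e((s-t)\theta),\qquad Q\text{ Hermitian and psd}.
\end{equation}
Equivalently, $f=\sum_i|g_i|^2$ where each $g_i$ has frequencies in $T$. In terms of forms, $p$ times a power of $x_1^2+x_2^2$ is then a sum of squares of forms with harmonic orders $2|t|$, $t\in T$. The Fej\'er--Riesz theorem says that every nonnegative trigonometric polynomial of degree at most $d$ lies in $\Sigma(\{0,\dots,d\})$.

The cone $\Sigma(T)$ is closed because $\tr Q=\hat f(0)$. It is invariant under rotation, and
\begin{equation*}
\Sigma(T)+\Sigma(T')\subset\Sigma(T\cup T'),\qquad \Sigma(T)\cdot\Sigma(T')\subset\Sigma(T+T').
\end{equation*}
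We write $g\preceq_T f$ when $f-g\in\Sigma(T)$.

A \emph{semidefinite lift of size $m$} of a convex set expresses it as a linear image of an affine slice of the cone of $m\times m$ Hermitian psd matrices. If $P_S\subset\Sigma(T)$, then \eqref{eqn:gram} gives a lift of $P_S$ of size $|T|$. Dually, $O_S$ is then the projection of $\{y: y_0=1,\ (y_{s-t})_{s,t\in T}\succeq0\}$ to the coordinates in $S$.

\subsection{The Zaremba index}

The following quantity is the classical figure of merit of a lattice rule; see \cite[Chapter 5]{niederreiter}. It is large when the elements of $S$ satisfy no short additive relation.

\begin{defn}
Let $S=\{q,a_2,\dots,a_k\}$ with $k\ge2$. Define
\begin{equation*}
z_q(S)=\min\Big\{\prod_{j=2}^k\max(1,|b_j|)\ :\ b\in\Z^{k-1}\setminus\{0\},\ \sum_{j=2}^k b_ja_j\equiv0\pmod q\Big\},
\end{equation*}
and $z(S)=\min_{q\in S}z_q(S)$.
\end{defn}
Taking $b=(q/\gcd S,0,\dots,0)$ shows that $1\le z_q(S)\le q/\gcd S$.

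\section{Building sparse Gram matrices}\label{sec:tools}

The first two tools give certificates of logarithmic size that lose a constant factor. The third assembles such lossy certificates into an exact one.

Fix a vector $a=(a_1,\dots,a_r)$ of positive integers with $r\ge2$, weights $B_1,\dots,B_r>0$, and phases $\phi\in\R^r$. Put
\begin{equation*}
y_j=a_j\theta-\phi_j,\qquad E(\theta)=\sum_jB_j^2D(y_j),\qquad |b|_B=\sum_j\frac{|b_j|}{B_j}\quad(b\in\R^r).
\end{equation*}

\subsection{Addition chains}

Repeated doubling of a frequency underlies the small lifts of polygons in \cite{btn,fsp17}. We need a version for several frequencies.

\begin{lem}\label{lem:chain}
For $b\in\Z^r$ there is a set $T$ of at most $C\log(2+\max_j|b_j|)$ integers, depending only on $a$ and $b$, such that
\begin{equation*}
D(b\cdot y)\preceq_T|b|_B^2\,E,\qquad \pm\Big(\sin(2\pi\, b\cdot y)-\sum_jb_j\sin2\pi y_j\Big)\preceq_T|b|_B^2\,E .
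\end{equation*}
\end{lem}
\begin{proof}
Both claims hold with $T=\{0,\pm a_1,\dots,\pm a_r\}$ when $b$ is zero or a signed unit vector. Suppose they hold for nonzero $b'$ and $b''$ in a common closed orthant, and let $b=b'+b''$. Put $s=|b'|_B$ and $t=|b''|_B$, so that $|b|_B=s+t$. The functions
\begin{equation*}
u=1-e(b'\cdot y),\qquad w=e(b'\cdot y)-e(b\cdot y)
\end{equation*}
have frequencies in $\{0,b'\cdot a,b\cdot a\}$, and we add these to $T$. Note that $|u|^2=D(b'\cdot y)$, $|w|^2=D(b''\cdot y)$ and $|u+w|^2=D(b\cdot y)$. Expanding $|\sqrt{t/s}\,u-\zeta\sqrt{s/t}\,w|^2$ for $|\zeta|=1$ gives
\begin{equation*}
2\operatorname{Re}(\zeta\bar uw)\preceq_T\frac ts|u|^2+\frac st|w|^2\preceq_T2st\,E .
\end{equation*}
The choice $\zeta=1$ proves the first claim for $b$. The choices $\zeta=\pm i$ prove the second, since
\begin{equation*}
\operatorname{Im}(\bar uw)=\sin(2\pi\, b'\cdot y)+\sin(2\pi\, b''\cdot y)-\sin(2\pi\, b\cdot y)
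\end{equation*}
and $s^2+t^2+st\le(s+t)^2$. Binary expansion of the coordinates reaches any $b$ in the stated number of such steps.
\end{proof}

\subsection{Reduced bases}

Let $\Lambda=\{b\in\Z^r:b\cdot a=0\}$ be the lattice of relations. The curve $\theta\mapsto\theta a$ in $\T^r$ lifts to the union of parallel lines $\Gamma=\Z^r+\R a$. Its \emph{separation} is
\begin{equation*}
\varsigma=\inf\{\max_jB_j|x_j|:x\in\Gamma\setminus\R a\}.
\end{equation*}
We apply Lemma~\ref{lem:chain} to a reduced basis of $\Lambda$. The rounding argument, and the use of a dual vector to certify distance from a lattice, are standard \cite{babai,hastad}.

\begin{lem}\label{lem:basis}
Suppose that $a_j\le d$ and $1\le B_j\le d$ for all $j$. There is a set $T$ of at most $C\log d$ integers, depending only on $a$ and $B$, for which the following hold.
\begin{enumerate}
\item[(a)] For every $\phi$ we have $c\min E\preceq_T E$. Moreover, $\min E\le C\max_{b\in\Lambda\setminus\{0\}}|b|_B^{-2}$.
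\item[(b)] If $\phi\in\R a$, $\beta\in\R^r$ and $\beta\cdot a=0$, then $\pm\sum_j\beta_j\sin2\pi y_j\preceq_TC\varsigma^{-1}|\beta|_B\,E$.
\item[(c)] If $\gcd(a)=1$, every integer $t$ equals $b\cdot a$ for some $b\in\Z^r$ with $|b|_B\le|t|/(a_1B_1)+C/\varsigma$.
\end{enumerate}
\end{lem}
\begin{proof}
Every lattice in a Euclidean space has a basis for which the product of the lengths is at most a constant, depending on the rank, times the determinant \cite{lll}. Take such a basis $b^1,\dots,b^{r-1}$ of $\Lambda$ for the norm $(\sum b_j^2/B_j^2)^{1/2}$. Each $b^l$ makes an angle at least $c$ with the span of the others, so
\begin{equation}\label{eqn:reduced}
\sum_l|\lambda_l|\,|b^l|_B\le C\Big|\sum_l\lambda_lb^l\Big|_B\qquad(\lambda\in\R^{r-1}).
\end{equation}
By Hahn--Banach there are $x^l\in\R^r$ with $b^{i}\cdot x^l=\delta_{il}$ and $\max_jB_j|x^l_j|\le C/|b^l|_B$. Since $\Lambda$ is a primitive sublattice of $\Z^r$, the set $\Gamma$ consists exactly of the $x$ with $b^l\cdot x\in\Z$ for all $l$. Hence $x^l\in\Gamma\setminus\R a$, and
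\begin{equation}\label{eqn:short}
|b^l|_B\le C/\varsigma .
\end{equation}
For $x\in\Gamma\setminus\R a$, some $a_ix_j-a_jx_i$ is a nonzero integer. Thus $\varsigma\ge1/(2d)$, and the entries of $b^l$ are at most $Cd^2$ in absolute value. Let $T$ be the union of the sets that Lemma~\ref{lem:chain} gives for the $b^l$.

(a) Choose $t_l\equiv b^l\cdot\phi\pmod 1$ with $|t_l|\le1/2$. Then $\phi-\sum t_lx^l\in\Gamma$, so
\begin{equation*}
\min E\le C\max_l\frac{D(b^l\cdot\phi)}{|b^l|_B^2}.
\end{equation*}
This proves the second claim. The first follows from Lemma~\ref{lem:chain}, because $D(b^l\cdot y)$ is the constant $D(b^l\cdot\phi)$.

(b) Write $\beta=\sum\lambda_lb^l$. Here $b^l\cdot y=0$, so Lemma~\ref{lem:chain} gives the bound $\sum|\lambda_l|\,|b^l|_B^2\,E$. Now use \eqref{eqn:reduced} and \eqref{eqn:short}.

(c) An integer solution of $b\cdot a=t$ differs from $(t/a_1,0,\dots,0)$ by a real combination of the $b^l$. Reduce its coefficients modulo $1$ and use \eqref{eqn:short}.
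\end{proof}

\subsection{Gluing along one frequency}

A polynomial on the boundary of $P_S$ may have several zeros, and every square in a certificate must vanish at all of them. The next lemma lets us treat the zeros one at a time, provided that a single auxiliary frequency $n$ tells them apart.

\begin{lem}\label{lem:glue}
There is an absolute constant $M_*$ with the following property. Let $M\ge M_*$ and $n$ be integers, and let $Z\subset\T$ be a nonempty set with pairwise distances at least $1/M$. Suppose that $0\in T$, that $-M\preceq_Tf$, and that
\begin{align}
D(n\theta-\omega)-M^4D(n\theta-\omega)^2&\preceq_Tf&&\text{for all }\omega\in Z,\label{eqn:near}\\
1-M^{24}D(n\theta-\omega)&\preceq_Tf&&\text{whenever }\dist(\omega,Z)\ge M^{-11}.\label{eqn:far}
\end{align}
Then $f\in\Sigma(T+\{0,n,2n,\dots,M^{26}n\})$.
\end{lem}
\begin{proof}
We work in the variable $t=n\theta$. Write $Z=\{\omega_1,\dots,\omega_s\}$, where $s\le M$, and $\delta(t)=\dist(t,Z)$. By Bernstein's inequality, a trigonometric polynomial of degree $N$ with values in $[0,1]$ that vanishes at $t_0$ is at most $20N^2\|t-t_0\|^2$.

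\emph{Near $Z$.} Let $g_i=D(t-\omega_i)-M^4D(t-\omega_i)^2$, and let $U_i$ be the arc $\|t-\omega_i\|\le1/(10M^2)$. Then $g_i\ge\delta^2$ on $U_i$, and $g_i-\delta^2\ge-17M^4$ everywhere. For $j\ne i$ choose a positive integer $m_{ij}\le M$ with $\|m_{ij}(\omega_j-\omega_i)\|\ge1/4$, and put
\begin{equation*}
h_i=\prod_{j\ne i}\Big(1-\frac{D(m_{ij}(t-\omega_i))}{D(m_{ij}(\omega_j-\omega_i))}\Big)^2,\qquad p_i=h_i\cdot\Big(1-\frac{D(t-\omega_i)}4\Big)^{M^5}.
\end{equation*}
The denominators are at least $2$. Hence $h_i$ and $p_i$ take values in $[0,1]$, equal $1$ at $\omega_i$, and vanish on the rest of $Z$. Since $h_i$ has degree at most $2M^2$, we have $h_i\le100M^4\delta^2$ outside $U_i$. Therefore $p_i\le100M^4e^{-M/25}\delta^2\le M^{-7}\delta^2$ outside $U_i$. Since $p_i$ has degree at most $2M^5$, we also have $1-p_i\le80M^{10}\|t-\omega_i\|^2$. The nonnegative polynomials
\begin{equation*}
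\sigma_i=\big(1-(1-p_i)^2\big)\prod_{j<i}(1-p_j)^2\quad(1\le i\le s),\qquad\sigma_0=\prod_{j}(1-p_j)^2
\end{equation*}
sum to $1$. They satisfy $\sigma_i\le2p_i$ and $\sigma_0\le6400M^{20}\delta^4$. In particular,
\begin{equation}\label{eqn:glue1}
\sum_{i=1}^s\sigma_i\,(g_i-\delta^2)\ge-34M^{-2}\delta^2 .
\end{equation}

\emph{Away from $Z$.} Let $N=M^{25}$, and let $\Phi(t)=D(Nt)/(N^2D(t))$ be the Fej\'er kernel. Summing over the $N$ points $\omega\in N^{-1}\Z/\Z$, we have
\begin{equation*}
\sum_\omega\Phi(t-\omega)=1,\qquad \sum_\omega\Phi(t-\omega)D(t-\omega)\le4/N .
\end{equation*}
Let $\gamma_\omega=1-M^{24}D(t-\omega)$ if $\delta(\omega)\ge M^{-11}$, and $\gamma_\omega=-M$ otherwise. Put $g_0=\sum_\omega\Phi(t-\omega)\gamma_\omega$. If $\delta(t)\ge2M^{-11}$, then $\gamma_\omega(t)\ge1-M^{24}D(t-\omega)$ for every $\omega$, so $g_0\ge1-4/M\ge\delta^2$. If $\delta(t)<2M^{-11}$, then $g_0-\delta^2\ge-2M$ and $\sigma_0\le25600M^{-2}\delta^2$. In both cases,
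\begin{equation}\label{eqn:glue2}
\sigma_0\,(g_0-\delta^2)\ge-51200M^{-1}\delta^2 .
\end{equation}

By \eqref{eqn:glue1} and \eqref{eqn:glue2}, the polynomial $g=\sum_{i=0}^s\sigma_ig_i$ is nonnegative once $M$ is large. Finally,
\begin{equation*}
f=g+\sum_{i=1}^s\sigma_i\,(f-g_i)+\sum_\omega\sigma_0\,\Phi(t-\omega)\,(f-\gamma_\omega).
\end{equation*}
The factors $f-g_i$ and $f-\gamma_\omega$ lie in $\Sigma(T)$. The polynomials $g$, $\sigma_i$ and $\sigma_0\Phi(t-\omega)$ are nonnegative of degree at most $M^{26}$ in $t$, so the Fej\'er--Riesz theorem applies to them.
\end{proof}

\section{Gram matrix size}\label{sec:upper}

We now combine the three tools to bound the number of frequencies needed for a given support.

\begin{thm}\label{thm:main}
For every $k\ge2$ there is a constant $C$ with the following property. Let $S\subset\{1,\dots,d\}$ have $k$ elements, and let $q\in S$. There is a set $T_q\subset\Z$ with
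\begin{equation*}
|T_q|\le\Big(\frac{d\log d}{z_q(S)}\Big)^{C}
\end{equation*}
such that $\Sigma(T_q)$ contains every $f\in P_S$ with $|\hat f(q)|=\max_{a\in S}|\hat f(a)|$. In particular, $P_S\subset\Sigma(T)$ for a set $T$ of at most $k\,(d\log d/z(S))^C$ integers.
\end{thm}

The Zaremba index of a typical support is within a polylogarithmic factor of $d$, which gives the main result.

\begin{cor}\label{cor:main}
Fix $k\ge2$. For all but a fraction $C/\log d$ of the $k$-element sets $S\subset\{1,\dots,d\}$, there is a set $T$ of at most $(\log d)^C$ integers with $P_S\subset\Sigma(T)$. For these $S$, both $P_S$ and $O_S$ have semidefinite lifts of size at most $(\log d)^C$.
\end{cor}

\begin{cor}\label{cor:cyclic}
Fix $k\ge1$, and let $N\ge5$ be prime. For all but a fraction $C/\log N$ of the $k$-element sets $S\subset\Z_N\setminus\{0\}$, there is a set $T\subset\Z_N$ of size at most $(\log N)^C$ such that every nonnegative function on $\Z_N$ with Fourier support in $\{0\}\cup S\cup-S$ is a sum of squared moduli of functions with Fourier support in $T$.
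\end{cor}

When $k\ge2$, the Cayley graphs of the sets found in the proof of Corollary~\ref{cor:cyclic} contain square grids of side $N^{1/2-o(1)}$. Every chordal cover of such a graph has a clique of that size, so the construction of \cite{fsp16} does not give this bound.

We prepare the proof of Theorem~\ref{thm:main} with a normalization and four lemmas. Write $S=\{a_1,\dots,a_k\}$ with $a_1=q$, and put $L=d/z_q(S)$. Then $a_j/q\le L$ for all $j$. Call a quantity \emph{moderate} if it is at most $(L\log d)^C$.

Every $f$ in the theorem can be written as
\begin{equation*}
f=H-\mu,\qquad H(\theta)=\sum_{j=1}^k\rho_jD(a_j\theta-\phi_j),\qquad \rho_1\ge\rho_j\ge0,\qquad\mu\le\min H .
\end{equation*}
Since $\Sigma(T)$ is a closed cone containing the nonnegative constants, we may assume that all $\rho_j>0$ and that $\mu=\min H$. We scale $f$ so that $\prod_{j\ge2}\max(1,\sqrt{\rho_j})=q$. For $j\ge2$, let $B_j$ be the largest power of two not exceeding $\max(1,\sqrt{\rho_j})$, and let $B_1=\max_{j\ge2}B_j$. Then
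\begin{equation}\label{eqn:type}
2^{-k}q\le\prod_{j\ge2}B_j\le q,\qquad\rho_j\le4B_j^2\quad(j\ge2).
\end{equation}
We call $(B_1,\dots,B_k)$ the \emph{type} of $f$. There are at most $(1+\log d)^{k-1}$ types, so it suffices to treat one of them. From now on, $\preceq$ means $\preceq_T$ for a set $T$ of moderate size that depends only on $S$, $q$ and the type.

The theorem follows from Fej\'er--Riesz if $d$ is moderate. Since $B_1\ge(d/L)^{1/k}/4$, we may therefore assume that
\begin{equation}\label{eqn:large}
B_1\text{ exceeds each of the finitely many moderate quantities compared with it below.}
\end{equation}
Let $J=\{j:B_j\ge2\}$. This set contains $1$ and at least one other index, and $B_j^2\le\rho_j$ for $j\in J$. Hence
\begin{equation*}
E:=\sum_{j\in J}B_j^2D(a_j\theta-\phi_j)\preceq H .
\end{equation*}

\begin{lem}\label{lem:low}
There is a constant $C_1\ge1$ such that if $E(\theta)\le t$ and $t\ge1$, then $H(\theta')\le C_1L^2t$ for some $\theta'$ with $|\theta'-\theta|\le\sqrt t/(qB_1)$. Moreover, $\mu\le CL^4$.
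\end{lem}
\begin{proof}
We have $B_j\|a_j\theta-\phi_j\|\le\sqrt t$ for all $j$. Let $\theta'$ be the nearest point with $q\theta'-\phi_1\in\Z$. It lies within the stated distance, and $B_j\|a_j\theta'-\phi_j\|\le2L\sqrt t$ for all $j$. The first term of $H(\theta')$ vanishes, and \eqref{eqn:type} bounds the others.

Let $b$ be a nonzero integer relation among the $a_j$, $j\in J$, with $|b|_B\le1$. Some $b_j$ with $j\ge2$ is nonzero, so
\begin{equation*}
z_q(S)\le\prod_{j\ge2}\max(1,|b_j|)\le|b|_B\prod_{j\ge2}B_j\le|b|_B\,d .
\end{equation*}
Thus every nonzero relation has $|b|_B\ge1/L$. Lemma~\ref{lem:basis}(a) gives $\min E\le CL^2$, and the first part gives $\mu\le CL^4$.
\end{proof}

We now fix three moderate parameters,
\begin{equation*}
K_0=C_0L^4,\qquad K=C_1L^2K_0,\qquad R=C_2L\sqrt K .
\end{equation*}
Here $C_0$ is so large that $cK_0\ge\mu+1$, where $c\le1$ is a constant valid in Lemma~\ref{lem:basis}(a) for all $r\le k+1$. The constant $C_2\ge2$ is chosen in Lemma~\ref{lem:near}. Let $J'=\{j:B_j\ge R\}$, so that $1\in J'\subset J$.

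The next lemma supplies the auxiliary frequency.

\begin{lem}\label{lem:aux}
There are an integer $n\in[1,q]$ coprime to $q$, a number $\tau\in(0,1)$, and a moderate integer $M\ge\max(2R/\tau,K,M_*)$, depending only on $S$, $q$ and the type, such that the following hold.
\begin{enumerate}
\item[(i)] If $\|n\theta\|\le\tau$ and $B_j\|a_j\theta\|\le R$ for all $j$, then $\|\theta\|\le R/(qB_1)$.
\item[(ii)] $Mn=b\cdot a$ for an integer vector $b$ supported on $J'$ with $|b|_B\le1$.
\end{enumerate}
\end{lem}
\begin{proof}
Put $R'=16kRL$ and $W=(2R')^k$. Consider the integer vectors $(b_2,\dots,b_k)$ with $0\le b_j\le B_j/R'$. A nonzero difference of two of them has $\prod\max(1,|b_j|)\le q/R'<z_q(S)$. Hence the sums $\sum b_ja_j$ are distinct modulo $q$. By \eqref{eqn:type} they form a set $A\subset\Z_q$ with $|A|\ge q/W$.

Let $Y$ be the set of $m\in\Z_q$ with $B_j\|ma_j/q\|\le2RL$ for all $j\ge2$. For $m\in Y$ and $x\in A$ we have $\|mx/q\|\le1/8$, so $|\sum_{x\in A}e(mx/q)|^2\ge|A|^2/2$. Parseval's identity gives $|Y|\le2W$.

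Let $\tau=1/(10W(1+\log d))$. For each nonzero $m$, at most $4\tau q$ residues $n$ satisfy $0<\|mn/q\|<2\tau$. Since $q$ has at most $\log d$ prime factors, at least $q/(1+\log d)$ residues are coprime to $q$. This exceeds $8W\tau q$, so some $n$ coprime to $q$ has $\|mn/q\|\ge2\tau$ for all nonzero $m\in Y$.

To prove (i), use the hypothesis for $j=1$ to write $\theta=m/q+t$ with $|t|\le R/(qB_1)$. The other hypotheses give $m\in Y$. If $m\ne0$ in $\Z_q$, then $\|n\theta\|\ge2\tau-R/B_1>\tau$ by \eqref{eqn:large}, a contradiction.

To prove (ii), let $M_0=\lceil\max(2R/\tau,K,M_*)\rceil$. Two of the translates $A+iM_0n$, $0\le i\le\lceil W\rceil$, intersect. So there is a moderate positive multiple $M$ of $M_0$ with $Mn=b\cdot a$ and $|b_j|\le B_j/R'$ for $j\ge2$. This $b$ is supported on $J'$. Also $|b_1|\le M+kLB_1/R'\le B_1/2$ by \eqref{eqn:large}, so $|b|_B\le1$.
\end{proof}

Let $V$ be the set of local minimizers $v\in\T$ of $H$ with $H(v)\le K$. It is nonempty because $\mu\le K$. Let $Z$ be a maximal subset of $\{nv:v\in V\}$ with pairwise distances at least $\tau$. The last two lemmas verify \eqref{eqn:near} and \eqref{eqn:far}.

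\begin{lem}\label{lem:near}
If $C_2$ is large enough, then $D(n\theta-nv)-M^4D(n\theta-nv)^2\preceq f$ for every $v\in V$.
\end{lem}
\begin{proof}
Put $a_0=n$ and $B_0=R/\tau$, and let $y_j=a_j(\theta-v)$ for $0\le j\le k$. We apply Section~\ref{sec:tools} to the frequencies and weights indexed by $I=J'\cup\{0\}$. Write
\begin{equation*}
\Delta=\sum_{j\in J'}B_j^2D(y_j),\qquad\Delta'=\Delta+B_0^2D(y_0).
\end{equation*}

First we show that this family has separation $\varsigma\ge R/2$. Suppose that $x_j=ta_j-\nu_j$ with $\nu_j\in\Z$ and $B_j|x_j|<R/2$ for all $j\in I$. Then $t$ satisfies the hypotheses of Lemma~\ref{lem:aux}(i), those for $j\notin J'$ being automatic. After changing $t$ by an integer we have $|ta_j|\le RL/B_1<1/2$. Also $|x_j|<1/2$, because $B_j\ge R$ on $I$. So all $\nu_j$ vanish, as required.

For each $j\in\{1,\dots,k\}$ choose $b^{(j)}\in\Z^I$ with
\begin{equation}\label{eqn:express}
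\sum_{i\in I}b^{(j)}_ia_i=a_j,\qquad|b^{(j)}|_B\le\frac{C}{\max(R,B_j)} .
\end{equation}
For $j\in J'$ we take the unit vector. For the other $j$ we use Lemma~\ref{lem:basis}(c), together with $\gcd(n,q)=1$ and $L/B_1\le1/R$.

Next we expand $f$ about $v$. With $\psi_j=a_jv-\phi_j$ and $\beta_j=2\rho_j\sin2\pi\psi_j$,
\begin{equation}\label{eqn:expand}
f=f(v)+\sum_{j=1}^k\Big(\rho_j-\frac{\rho_jD(\psi_j)}2\Big)D(y_j)+\sum_{j=1}^k\beta_j\sin2\pi y_j .
\end{equation}
Since $\rho_jD(\psi_j)\le K$, we have $|\beta_j|\le2\sqrt{K\rho_j}\le4\sqrt KB_j$ for $j\ge2$. Since $f'(v)=0$, we have $\sum\beta_ja_j=0$, which bounds $\beta_1$ as well. Thus $|\beta_j|\le CL\sqrt KB_j$ for all $j$.

By \eqref{eqn:express}, the vector $\beta'=\sum_j\beta_jb^{(j)}\in\R^I$ is orthogonal to $(a_i)_{i\in I}$ and has $|\beta'|_B\le CL\sqrt K$. Lemma~\ref{lem:chain} and Lemma~\ref{lem:basis}(b) give
\begin{gather*}
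K\sum_{j=1}^kD(y_j)\preceq\frac{CK}{R^2}\Delta',\qquad
\pm\sum_{i\in I}\beta'_i\sin2\pi y_i\preceq\frac{CL\sqrt K}{R}\Delta',\\
\pm\Big(\sum_{j=1}^k\beta_j\sin2\pi y_j-\sum_{i\in I}\beta'_i\sin2\pi y_i\Big)\preceq\sum_{j=1}^k|\beta_j|\,|b^{(j)}|_B^2\,\Delta'\preceq\frac{CL\sqrt K}{R}\Delta' .
\end{gather*}
These constants $C$ do not depend on $C_2$. Choose $C_2$ so that the three coefficients of $\Delta'$ sum to at most $1/2$. As $f(v)\ge0$ and $\Delta\preceq\sum\rho_jD(y_j)$, equation \eqref{eqn:expand} yields
\begin{equation}\label{eqn:almost}
\tfrac12\Delta-\tfrac12B_0^2D(y_0)=\Delta-\tfrac12\Delta'\preceq f .
\end{equation}

It remains to trade the negative quadratic term for a quartic one. We have
\begin{equation*}
\frac{D(Mt)}{D(t)}=M^2-\sum_{0\le i<i'<M}D((i'-i)t)\ge M^2-M^4D(t).
\end{equation*}
So Fej\'er--Riesz in the variable $y_0$, followed by Lemma~\ref{lem:chain} for the vector in Lemma~\ref{lem:aux}(ii), gives
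\begin{equation*}
M^2D(y_0)-M^4D(y_0)^2\preceq D(My_0)\preceq\Delta .
\end{equation*}
Substitute this in \eqref{eqn:almost} and use $M\ge2B_0\ge4$. None of the frequency sets used depends on $v$, $\rho$ or $\phi$ except through the type.
\end{proof}

\begin{lem}\label{lem:far}
If $\dist(\omega,Z)\ge M^{-11}$, then $1-M^{24}D(n\theta-\omega)\preceq f$.
\end{lem}
\begin{proof}
Suppose that $E(\theta)\le K_0$. By Lemma~\ref{lem:low}, there is $\theta'$ within $R/(qB_1)$ of $\theta$ with $H(\theta')\le K$. On the set $\{H\le K\}$ we have $\|qt-\phi_1\|\le\sqrt K/(4B_1)<1/2$. The component of this set containing $\theta'$ is therefore an arc of length at most $R/(qB_1)$, and it contains some $v\in V$.

By maximality of $Z$, there is $v'\in V$ with $nv'\in Z$ and $\|n(v-v')\|<\tau$. Also $B_j\|a_j(v-v')\|\le\sqrt K\le R$ for all $j$, so Lemma~\ref{lem:aux}(i) gives $\|v-v'\|\le R/(qB_1)$. Since $n\le q$, we conclude that
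\begin{equation*}
\dist(n\theta,Z)\le3R/B_1\le M^{-11}/2 .
\end{equation*}
Hence $M^{24}D(n\theta-\omega)\ge4M^2\ge K_0$.

We have shown that $E+M^{24}D(n\theta-\omega)\ge K_0$ on all of $\T$. Apply Lemma~\ref{lem:basis}(a) to the frequencies indexed by $J$, together with $n$ carrying the weight $M^{12}$. This gives
\begin{equation*}
\mu+1\preceq E+M^{24}D(n\theta-\omega)\preceq H+M^{24}D(n\theta-\omega),
\end{equation*}
with a frequency set that is independent of $\omega$ and $\phi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The set $Z$ is nonempty and has pairwise distances at least $\tau\ge1/M$. We have $-M\preceq f$ because $0\preceq H$ and $\mu\le K\le M$. Lemmas~\ref{lem:near} and~\ref{lem:far} give the other hypotheses of Lemma~\ref{lem:glue}. Hence $f\in\Sigma(T+\{0,n,\dots,M^{26}n\})$. This set has moderate size and is the same for all $f$ of the given type. Take $T_q$ to be the union over the types.
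\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
We use the usual averaging argument for good lattice points. Draw $a_1,\dots,a_k$ independently and uniformly from $\{1,\dots,d\}$. Conditioning on their being distinct increases probabilities by at most a constant factor. Put $X=d/(\log d)^{k+1}$, and fix $a_1=q$.

Each $a_j$ takes any given residue modulo $q$ with probability at most $2/q$. So a nonzero $b\in\Z^{k-1}$ solves $\sum_{j\ge2}b_ja_j\equiv0\pmod q$ with probability at most $2^kg/q$, where $g=\gcd(q,b_2,\dots,b_k)$. The number of nonzero $b\in g\Z^{k-1}$ with $\prod\max(1,|b_j|)\le X$ is at most $C(X/g)(\log d)^{k-2}$. Therefore
\begin{equation*}
\Pr[z_{a_1}(S)\le X]\le\frac1d\sum_{q\le d}\ \sum_{g\mid q}\frac{CX(\log d)^{k-2}}{q}\le\frac{CX(\log d)^k}{d}=\frac C{\log d}.
\end{equation*}
The same holds for each of the $k$ elements. Theorem~\ref{thm:main} applies to the remaining sets.
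\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cyclic}]
Regard $S$ as a subset of $\{1,\dots,N-1\}$. There are at most $CN/\log N$ nonzero $b\in\Z^k$ with $\prod\max(1,|b_j|)\le N/(\log N)^k$. Each is a relation modulo $N$ with probability at most $C/N$. So $z_N(S\cup\{N\})\ge N/(\log N)^k$ outside the stated fraction of sets.

Identify $\Z_N$ with $N^{-1}\Z/\Z$, and extend the given function to a real trigonometric polynomial $f$ with frequencies in $\{0\}\cup S\cup-S$. For $\eta>0$ and large $\rho$, the polynomial $f+\eta+\rho D(N\theta)$ is nonnegative on $\T$, and its largest nonconstant coefficient is at $N$. Apply Theorem~\ref{thm:main} with $q=d=N$, restrict to $\Z_N$, and let $\eta\to0$.
\end{proof}

\begin{example}
Let $S=\{a,d\}$ with $a<d$ coprime. Then $z(S)=a$, so Theorem~\ref{thm:main} gives polylogarithmic size for every such pair with $a\ge d/\log d$. A simple member of $P_S$ is
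\begin{equation*}
f=(a+d)^2\big(D(a\theta)+D(d\theta)\big)+d\sin2\pi a\theta-a\sin2\pi d\theta .
\end{equation*}
If $a\theta$ and $d\theta$ are replaced by independent angles, this expression takes negative values near the origin. Any certificate must therefore use the relation $(d,-a)$. Lemma~\ref{lem:chain}, applied to this relation with unit weights, gives one with $O(\log d)$ frequencies. At the other extreme, a support containing $a$, $b$ and $a+b$ has $z(S)=1$, and the theorem gives no improvement for it.
\end{example}

\section{Lower bounds}\label{sec:lower}

Supports with many short relations are a real obstruction, and not only for Gram matrices indexed by frequencies.

\begin{thm}\label{thm:lower}
For every $\varepsilon>0$ there is $k$ such that, for all sufficiently large $d$, there is a set $S\subset\{1,\dots,d\}$ with $|S|\le k$ for which every semidefinite lift of $P_S$ has size at least $d^{1-\varepsilon}$.
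\end{thm}

Before proving this, we note that the size of $T$ in Corollary~\ref{cor:main} must be at least logarithmic. Recall that $\max S/\gcd S\ge z(S)$.

\begin{prop}\label{prop:log}
If $P_S\subset\Sigma(T)$, then $\max S/\gcd S\le2\cdot6^{|T|/2}$.
\end{prop}
\begin{proof}
Let $U$ be the space of $x\in\R^T$ for which $x_s-x_t$ depends only on $s-t$. Each $a_j\in S$ lies in $T-T$, so $x\in U$ defines $\xi\in\R^k$ by $\xi_j=x_s-x_t$ for $s-t=a_j$. Let $E=\sum_j D(a_j\theta-\xi_j)$, and let $Q$ be a psd Gram matrix of $E-\min E$. Grouping terms by $s-t$ gives
\begin{equation*}
0\le\sum_{s,t}Q_{st}\,e(x_s-x_t)=-\min E .
\end{equation*}
Hence $\xi\in\Z^k+\R a$. This holds for all real multiples of $x$, so $\xi\in\R a$.

The space $U$ is defined by integer equations of Euclidean norm at most $\sqrt6$. By Cramer's rule and Hadamard's inequality, it is spanned by integer vectors with entries at most $6^{|T|/2}$ in absolute value. One of these has $\xi\ne0$, because $x_t=t$ lies in $U$. That $\xi$ is a nonzero integer multiple of $a/\gcd S$.
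\end{proof}

The proof of Theorem~\ref{thm:lower} uses three known facts. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_1$ is the trace norm, and $\preceq$ is the psd order.

First, if $P_S$ has a lift of size $m$, then there are psd matrices $A_\theta$ and $B(f)$ of size $m+1$ with
\begin{equation}\label{eqn:factor}
f(\theta)=\tr(A_\theta B(f))\qquad(f\in P_S,\ \theta\in\T).
\end{equation}
This is the factorization theorem \cite{gpt}. To obtain it, restrict the lift to the smallest face containing the slice and apply semidefinite duality to evaluation at $\theta$. One may take $B(f)$ to be the preimage of $f$ of least Frobenius norm, bordered by a diagonal entry $1$, so $B$ is measurable.

Second, the noncommutative Khintchine inequality \cite{lp} implies the following. For Hermitian matrices $A_x$ and independent $\chi_x$ uniform on the unit circle, the sum $Y=\sum\chi_xA_x$ satisfies
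\begin{equation}\label{eqn:khintchine}
\Ex\tr(YY^*)^p\le C_p\tr\Big(\sum A_x^2\Big)^p\qquad(p=1,2,\dots).
\end{equation}

Third, the quartic form
\begin{equation*}
F(y)=y_1^2y_2^2+y_2^2y_3^2+y_3^2y_1^2+y_4^4-4y_1y_2y_3y_4
\end{equation*}
is nonnegative and is not a sum of squares \cite{cl}.

Scheiderer \cite{scheiderer} obstructs lifts by examining translates of such a form near their zeros. The next lemma is a quantitative form of that idea, in which the size of the matrices plays no role.

\begin{lem}\label{lem:rigid}
For sufficiently large $K$, there are no smooth functions $A,B$ on $\R^4$, with values in psd matrices of any common size, such that $\|\partial^\alpha A\|\le K$ and $\|\partial^\alpha B\|_1\le K$ for $|\alpha|\le5$, and
\begin{equation*}
|\tr(A(y)B(t))-F(y-t)|\le K\big(K^{-26}+|y|^5+|t|^5\big)\qquad(|y|,|t|\le1).
\end{equation*}
\end{lem}
\begin{proof}
Suppose that such pairs exist along a sequence $K\to\infty$. Put $r=K^{-6}$ and $W=(A(0)+K^{-2}I)^{-1}$. For $|y|,|t|\le1$, define
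\begin{equation*}
\Psi(y,t)=r^{-4}\tr\big(A(ry)B(rt)\big),\qquad\Phi(y,t)=r^{-4}\tr\big(A(ry)WA(ry)B(rt)\big).
\end{equation*}
By hypothesis, $\Psi\to F(y-t)$ uniformly. Since $\|A(ry)-A(0)\|\le2Kr\le K^{-2}$, we have $A(ry)\preceq W^{-1}$. Hence $A(ry)WA(ry)\preceq A(ry)$, and $0\le\Phi\le\Psi$.

The fifth derivatives of $\Phi$ are $O(rK^5)=o(1)$. So along a subsequence $\Phi$ converges uniformly to a polynomial of degree at most four. The limit lies between $0$ and $F(y-t)$, so it vanishes to order four on the diagonal $y=t$. It therefore equals $F_0(y-t)$ for a quartic form $F_0$.

The matrix $A(0)-A(0)WA(0)=K^{-2}A(0)W$ has norm at most $K^{-2}$. So the fourth derivatives of $t\mapsto(\Psi-\Phi)(0,t)$ are at most $K^{-1}$, and the limit of this function has degree at most three. The limit is the quartic form $F-F_0$, so $F_0=F$.

Finally, $\Phi(y,0)$ is the squared Frobenius norm of $Y(y)=r^{-2}W^{1/2}A(ry)B(0)^{1/2}$. In that norm $Y$ is bounded, and its third derivatives are at most $rK^{5/2}=o(1)$. Replacing $Y$ by its quadratic Taylor polynomial shows that $F$ is a limit of sums of squares of polynomials of degree at most two. These form a closed cone, so $F$ is a sum of squares, a contradiction.
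\end{proof}

The factors in \eqref{eqn:factor} need not be smooth. We show that if they are small, then two averaging steps make them smooth enough to contradict Lemma~\ref{lem:rigid}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Assume $\varepsilon<1$. Choose an integer $p\ge\max(40,2/\varepsilon)$, and then an integer $n$, so large that
\begin{equation}\label{eqn:params}
\frac{18}{p^2}\le\frac\gamma3,\qquad\frac{2p(2p+9)}n\le\frac\gamma3,\qquad\text{where }\gamma=\frac{\varepsilon}{104(2p+9)} .
\end{equation}
Constants now depend only on $\varepsilon$, $p$ and $n$. Put
\begin{equation*}
N=\lfloor d^{1/n}\rfloor,\qquad\nu=N^n,\qquad K=\nu^\gamma,\qquad h=K^{-26}.
\end{equation*}
Let $S$ be the set of positive integers of the form $\sum_{i=0}^{n-1}b_iN^i$ with $b_i\in\Z$ and $\sum|b_i|\le16p$. Its size is bounded, and $S\subset\{1,\dots,d\}$ for large $d$. We suppose that $P_S$ has a lift of size less than $d^{1-\varepsilon}\le C\nu^{1-\varepsilon}$, and derive a contradiction for large $d$.

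\emph{Normalization.} Let $x(\theta)=(e(N^i\theta))_{0\le i<n}\in\mathbb C^n=\R^{2n}$. Every nonnegative polynomial of degree at most $16p$ on $\R^{2n}$ pulls back to an element of $P_S$. The set $X=x(\nu^{-1}\Z)$ has $\nu$ points, with pairwise distances at least $1/N$. Indeed, if $t\in\nu^{-1}\Z\setminus\Z$ and $i$ is the largest index with $N^it\notin\Z$, then $\|N^it\|\ge1/N$.

Index the matrices of \eqref{eqn:factor} by $x\in X$. After restricting to the range of $\sum A_x$ and applying a congruence, we may assume that $\nu^{-1}\sum_{x\in X}A_x=I$. Then $\tr B(f)$ is the mean of $f$ over $X$. Border each $A_x$ by a diagonal entry $1$ and each $B(f)$ by a diagonal entry $0$. Let $m\le C\nu^{1-\varepsilon}$ be the resulting size. The set $X'=\{x\in X:\tr A_x\le2m\}$ has at least $\nu/2$ points.

\emph{Averaging over points.} Let $G:\R^{2n}\to\R^4\times\R^{2p}$ be a polynomial map of degree at most $2p$ with independent standard Gaussian coefficients. For $\xi\in\R^{2p+4}$, put
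\begin{equation*}
\hat A(\xi)=\frac1\nu\sum_{x\in X'}A_x\,e^{-i\xi\cdot G(x)} .
\end{equation*}
Always $\|\hat A(\xi)\|\le1$. We claim that
\begin{equation}\label{eqn:Adecay}
\Ex\|\hat A(\xi)\|\le C\nu^{-\varepsilon/4}\qquad(|\xi|\ge N^{2p}).
\end{equation}
Expand $\Ex\tr(\hat A\hat A^*)^p$. The term of a tuple $x_1,\dots,x_{2p}$ carries the factor $\exp(-|\xi|^2|\zeta|^2/2)$, where $\zeta$ is the alternating sum of the vectors of monomials of degree at most $2p$ at these points. If the alternating sum of the point masses is zero, this factor is $1$. Otherwise some point has a nonzero integer multiplicity in that sum. A product of at most $2p-1$ affine functions, each with coefficients $O(N)$, equals $1$ at that point and $0$ at the other points of the tuple. Hence $|\zeta|\ge cN^{1-2p}$, and the factor is at most $e^{-cN^2}$.

Up to an error $m(2m)^{2p}e^{-cN^2}$, the moment is therefore the same as for independent uniform phases. Since $\nu^{-2}\sum_{x\in X'}A_x^2\preceq(2m/\nu)I$, inequality \eqref{eqn:khintchine} bounds it by $Cm(m/\nu)^p$. Taking the $2p$-th root and using $p\ge2/\varepsilon$ proves \eqref{eqn:Adecay}.

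In each dimension fix a smooth probability density $\kappa$ supported in the unit ball, and let $\kappa_h$ be the rescaled probability density on the ball of radius $h$. Define the psd matrix function
\begin{equation*}
A(w)=\frac1\nu\sum_{x\in X'}A_x\,\kappa_h(w-G(x)),\qquad w=(y,z)\in\R^4\times\R^{2p}.
\end{equation*}
By Fourier inversion, its derivatives of order at most five are bounded in norm by
\begin{equation*}
\int(1+|\xi|)^5\,|\hat\kappa(h\xi)|\,\|\hat A(\xi)\|\,d\xi .
\end{equation*}
By \eqref{eqn:Adecay} and \eqref{eqn:params}, this integral has expectation at most
\begin{equation*}
CN^{2p(2p+9)}+Ch^{-(2p+9)}\nu^{-\varepsilon/4}\le CK^{1/3}.
\end{equation*}
By Markov's inequality we can fix $G$, with coefficients bounded by $C$, such that
\begin{equation}\label{eqn:Asmooth}
\|\partial^\alpha A\|\le CK^{1/3}\qquad(|\alpha|\le5).
\end{equation}

Let $\rho(y,z)$ be the last diagonal entry of $A(y,z)$. It is supported in a ball of radius $C$, is at most $CK^{1/3}$, and has integral at least $1/2$. So $\rho\ge c$ on a set of measure at least $cK^{-1/3}$. By Fubini's theorem, after adding a bounded constant vector to $G$ we may assume that
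\begin{equation*}
\Omega=\{z:\rho(0,z)\ge c\}
\end{equation*}
has measure at least $cK^{-1/3}$. The set $\Omega$ lies in a ball of radius $C$.

\emph{Averaging over polynomials.} Write $G=(G',G'')$, with values in $\R^4$ and $\R^{2p}$. Let $u:\R^{2p}\to\R^4$ be a polynomial map of degree at most two with independent standard Gaussian coefficients. The polynomial $F(G'(x)-u(G''(x)))$ is nonnegative of degree at most $16p$. Let $B(u)$ be the matrix attached to its pullback. Then $\tr B(u)\le C(1+|u|)^4$, where $|u|$ is the norm of the coefficient vector. For $t,\xi\in\R^4$, put
\begin{equation*}
B_z(t)=\Ex\big[B(u)\,\kappa_h(t-u(z))\big],\qquad\hat B_z(\xi)=\Ex\big[B(u)\,e^{-i\xi\cdot u(z)}\big].
\end{equation*}
We claim that
\begin{equation}\label{eqn:Bdecay}
\int_\Omega\|\hat B_z(\xi)\|_1\,dz\le C\min\big(1,\ m^{1/(2p)}|\xi|^{-p/4}\big).
\end{equation}
By polar decomposition, the left side equals $\Ex\tr(B(u)Y(u))$, where $Y(u)=\int_\Omega U_ze^{-i\xi\cdot u(z)}dz$ for some matrices $U_z$ of norm at most one. By H\"older's inequality it is at most $C(\Ex\|Y\|^{2p})^{1/(2p)}$, which is at most $C$. For the second bound, expand $\tr(YY^*)^p$ and use only the quadratic coefficients of $u$:
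\begin{equation*}
\Ex\|Y\|^{2p}\le m\int_{\Omega^{2p}}\exp\Big(-c|\xi|^2\Big\|\sum_{j=1}^pz_jz_j^T-\sum_{j=1}^pw_jw_j^T\Big\|^2\Big)\,dz\,dw .
\end{equation*}
Given $z_1,\dots,z_p\in\R^{2p}$, let $\Pi$ be the projection onto a $p$-dimensional subspace orthogonal to them. The matrix norm in the exponent is at least $\max_j|\Pi w_j|^2$. So the integral over each $w_j$ contributes at most $C|\xi|^{-p/2}$, and $\Ex\|Y\|^{2p}\le Cm|\xi|^{-p^2/2}$. This proves \eqref{eqn:Bdecay}.

Since $p/4>9$, integrating \eqref{eqn:Bdecay} against $(1+|\xi|)^5$ over $\R^4$ gives at most $Cm^{18/p^2}\le CK^{1/3}$. By Fourier inversion and the lower bound on the measure of $\Omega$, we can fix $z\in\Omega$ with
\begin{equation}\label{eqn:Bsmooth}
\|\partial^\alpha B_z\|_1\le CK^{2/3}\qquad(|\alpha|\le5).
\end{equation}

\emph{The contradiction.} By \eqref{eqn:factor},
\begin{equation*}
\tr\big(A(y,z)B_z(t)\big)=\frac1\nu\sum_{x\in X'}\kappa_h\big((y,z)-G(x)\big)\,\Ex\Big[F\big(G'(x)-u(G''(x))\big)\,\kappa_h(t-u(z))\Big].
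\end{equation*}
Let $|y|,|t|\le1$, and let $u^\circ$ be the nonconstant part of $u$. Wherever both kernels are nonzero, the argument of $F$ is $y-t+O(h(1+|u^\circ|))$. Integrating first over the constant term of $u$ shows that $\Ex[(1+|u^\circ|)^4\kappa_h(t-u(z))]\le C$. Hence
\begin{equation*}
\tr\big(A(y,z)B_z(t)\big)=\rho(y,z)\big(\sigma(t)F(y-t)+O(h)\big),\qquad\sigma(t)=\Ex\,\kappa_h(t-u(z)).
\end{equation*}
The function $\sigma$ is a mollified centered Gaussian density with covariance between $I$ and $CI$. So $\sigma(0)\ge c$, and $\sigma$ and its gradient are bounded by $C$. Put $\lambda=\rho(0,z)\sigma(0)\ge c$. By \eqref{eqn:Asmooth},
\begin{equation*}
\big|\tr\big(A(y,z)B_z(t)\big)-\lambda F(y-t)\big|\le CK^{1/3}\big(h+|y|^5+|t|^5\big).
\end{equation*}
Together with \eqref{eqn:Asmooth} and \eqref{eqn:Bsmooth}, this shows that $A(\cdot,z)$ and $B_z/\lambda$ contradict Lemma~\ref{lem:rigid} when $d$ is large.
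\end{proof}

\section{Conclusion}

For a fixed number of harmonics, the size of a certificate of nonnegativity on the circle depends on the arithmetic of the support. It is polylogarithmic in the degree when the Zaremba index is within a polylogarithmic factor of the degree, which is the typical case. For the sumsets in Theorem~\ref{thm:lower}, no semidefinite lift improves on the Fej\'er--Riesz theorem by more than a factor of about $d^\varepsilon$.

We have not optimized the exponent in Theorem~\ref{thm:main}, and the construction as given is too large for computation. We also do not know whether $T$ can always be taken inside $\{0,\dots,d\}$. Finally, a small Zaremba index does not by itself force large lifts, as $S=\{q,2q\}$ shows, and a classification of the supports that require large lifts remains open.

\begin{thebibliography}{99}

\bibitem{as} G. Averkov and C. Scheiderer. Convex hulls of monomial curves, and a sparse positivstellensatz. arXiv:2303.03826, 2023.

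\bibitem{babai} L. Babai. On Lov\'asz' lattice reduction and the nearest lattice point problem. \emph{Combinatorica} 6, 1986.

\bibitem{btn} A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. \emph{Math. Oper. Res.} 26, 2001.

\bibitem{cl} M.-D. Choi and T.-Y. Lam. Extremal positive semidefinite forms. \emph{Math. Ann.} 231, 1977.

\bibitem{bi} \emph{Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence.} arXiv:2612.35578, 2026.

\bibitem{fsp16} H. Fawzi, J. Saunderson, and P. A. Parrilo. Sparse sums of squares on finite abelian groups and improved semidefinite lifts. \emph{Math. Program.} 160, 2016. arXiv:1503.01207.

\bibitem{fsp17} H. Fawzi, J. Saunderson, and P. A. Parrilo. Equivariant semidefinite lifts of regular polygons. \emph{Math. Oper. Res.} 42, 2017.

\bibitem{gpt} J. Gouveia, P. A. Parrilo, and R. R. Thomas. Lifts of convex sets and cone factorizations. \emph{Math. Oper. Res.} 38, 2013.

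\bibitem{harris} M. T. Harris. The structure of Gram matrices of sum of squares polynomials with restricted harmonic support. arXiv:2407.20200, 2024.

\bibitem{hastad} J. H{\aa}stad. Dual vectors and lower bounds for the nearest lattice point problem. \emph{Combinatorica} 8, 1988.

\bibitem{kl} P. K. Kothari and A. D. Lin. Exponential lower bounds on semidefinite programming relaxations for CSPs. arXiv:2612.02300, 2026.

\bibitem{ksz} M. Kwan, L. Sauermann, and Y. Zhao. Extension complexity of low-dimensional polytopes. arXiv:2006.08836, 2020.

\bibitem{lrs} J. R. Lee, P. Raghavendra, and D. Steurer. Lower bounds on the size of semidefinite programming relaxations. In \emph{Proc. STOC}, 2015.

\bibitem{lll} A. K. Lenstra, H. W. Lenstra, and L. Lov\'asz. Factoring polynomials with rational coefficients. \emph{Math. Ann.} 261, 1982.

\bibitem{lp} F. Lust-Piquard. In\'egalit\'es de Khintchine dans $C_p$ $(1<p<\infty)$. \emph{C. R. Acad. Sci. Paris} 303, 1986.

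\bibitem{niederreiter} H. Niederreiter. \emph{Random Number Generation and Quasi-Monte Carlo Methods}. SIAM, 1992.

\bibitem{plaisted} D. A. Plaisted. New NP-hard and NP-complete polynomial and integer divisibility problems. \emph{Theoret. Comput. Sci.} 31, 1984.

\bibitem{sss} R. Sanyal, F. Sottile, and B. Sturmfels. Orbitopes. \emph{Mathematika} 57, 2011.

\bibitem{scheiderer} C. Scheiderer. Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2, 2018.

\end{thebibliography}

\end{document}
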